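# Distributed Kernel Learning with Unbiased Sketching: The Minimax Rate for Every Sketch Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of divide-and-conquer kernel regression when each of $p$ processors returns a function in the span of a data-independent sketch with $m$ rows. For $N$ samples, regularity $\zeta\ge 1/2$, capacity $\gamma\in(0,1]$ and $p\le N^{\frac{2\zeta+\gamma-1}{2\zeta+\gamma}}$, it is of order

$$N^{-\frac{2\zeta}{2\zeta+\gamma}}+\big(p\,m^{2/\gamma}\big)^{-\min(\zeta,1)}+\big(N m^{2/\gamma}\big)^{-\frac{2\zeta}{2\zeta+\gamma+2}},$$

with no logarithmic factors. The upper bound is attained by a new estimator, DKR-US, whose sketching step is exactly unbiased and uses at most one nonzero entry per column. Given enough processors, $N^{\frac{\gamma}{2\zeta+\gamma}}$ rows yield the optimal learning rate for every $\zeta\ge1/2$. For $\zeta>1$ this is polynomially fewer rows than a single machine needs. The rate also holds in probability, with the same upper limit on $p$ and no further communication.

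## 1 Introduction

Kernel ridge regression (KRR) has strong statistical guarantees, but its cost grows at least quadratically with the sample size. Two standard remedies are to split the data among processors and average their estimates (Zhang, Duchi, and Wainwright 2015), and to confine the estimate to a subspace chosen by a random sketch (Yang, Pilanci, and Wainwright 2017).

Yin, Liu, and Meng (2022) combine the two in DKRR-RS. For $\zeta\in[1/2,1]$, their main theorem asserts the optimal rate $N^{-2\zeta/(2\zeta+\gamma)}$, up to logarithms, with $m\asymp N^{\gamma/(2\zeta+\gamma)}$ rows and up to

$$p_{\max}=N^{\frac{2\zeta+\gamma-1}{2\zeta+\gamma}}$$

processors. This $m$ is the one used on a single machine. Their theorem leaves open whether averaging can compensate for a smaller sketch, and what happens for smoother targets. The difficulty is that fitting inside a sketched subspace creates a bias, and averaging does not reduce bias.

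We propose distributed kernel regression with unbiased sketching (DKR-US), in which the sketch contributes only variance. Our contributions are as follows.

1) We bound the expected risk of DKR-US for all $\zeta\ge 1/2$ and all sketch dimensions. For $p\le p_{\max}$, the optimal rate holds with
$$m\asymp m_*=\max\Big\{N^{\frac{\gamma}{2\zeta+\gamma}},\ N^{\frac{\gamma\zeta}{2\zeta+\gamma}}\,p^{-\gamma/2}\Big\}.\tag{1}$$

2) We obtain the same rate in probability for up to $p_{\max}$ processors, with no extra communication rounds.

3) We prove a matching lower bound for all data-independent sketches and all local fitting rules. A companion bound on sparsity shows that the sketch of DKRR-RS is too sparse for its stated guarantee when $0<\gamma<1/2$.

Section 2 reviews earlier work. Sections 3 and 4 give the setting and the algorithm, and Section 5 states the results. All proofs are in the Appendix.

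## 2 Related Work

Yang, Pilanci, and Wainwright (2017) proved optimal rates for sketched KRR under fixed design. Under random design, Lin and Cevher (2020a) treat sketched spectral algorithms on one machine. Up to logarithms, they need $N^{\gamma/(2\zeta+\gamma)}$ rows for $\zeta\in[1/2,1]$ and $N^{\gamma\zeta/(2\zeta+\gamma)}$ rows for $\zeta>1$. Wang and Wang (2026) study such algorithms in Sobolev norms, and Chen and Yang (2021) analyze sparse sketches for KRR.

Without sketching, Lin and Cevher (2020b) allow nearly $p_{\max}$ processors for $\zeta\le1$, and their analysis saturates beyond that. Averaging has been combined with dense sketches (Lian, Liu, and Fan 2021) and with shared Nyström centers (Li, Liu, and Wang 2023). The closest work is Yin, Liu, and Meng (2022). Besides their theorem in expectation, they state bounds in probability for $p\lesssim p_{\max}^{1/2}$, and for $p\lesssim p_{\max}^{(M+1)/(M+2)}$ after $M$ rounds of a communication scheme adapted from Lin, Wang, and Zhou (2020).

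Reducing sketching bias before averaging is a known strategy in finite-dimensional least squares (Dereziński et al. 2020; Garg, Tan, and Dereziński 2024). Those papers sketch the observations of a fixed problem. Here the sketch restricts the hypothesis space, and the covariance operator is unknown.

## 3 Preliminaries

The data are $N=np$ independent draws from a distribution $\rho$ on $\mathcal X\times\mathbb R$, split into sets $D_1,\dots,D_p$ of size $n$. The kernel $K$ is measurable, has a separable reproducing kernel Hilbert space $\mathcal H$, and is normalized so that $K(x,x)\le1$. Write
$$K_x=K(x,\cdot),\qquad \mathcal T=\mathbb E[K_x\otimes K_x],\qquad \mathcal N(\lambda)=\operatorname{tr}\big(\mathcal T(\mathcal T+\lambda)^{-1}\big).$$
Then $\operatorname{tr}\mathcal T\le1$, and the $L^2_{\rho_X}$ norm of $f\in\mathcal H$ satisfies $\|f\|_\rho^2=\langle f,\mathcal Tf\rangle$. Unmarked norms and inner products are those of $\mathcal H$ or of Euclidean space.

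Let $\mathcal L$ be the integral operator of $K$ on $L^2_{\rho_X}$. Let $f_{\mathcal H}$ be the projection of the regression function onto the closure of $\mathcal H$. For a random function $f$, put $\operatorname{Var}f=\mathbb E\|f-\mathbb Ef\|_\rho^2$.

### 3.1 KRR with Divide-and-Conquer and Randomized Sketching (DKRR-RS)

On a processor with inputs $x_1,\dots,x_n$, a matrix $\mathbf R\in\mathbb R^{m\times n}$ defines the space
$$\mathcal H_m=\Big\{\sum_{i=1}^n(\mathbf R^T\beta)_iK_{x_i}:\ \beta\in\mathbb R^m\Big\}.$$
DKRR-RS minimizes $\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|^2$ over $\mathcal H_m$ and averages the $p$ solutions. Each entry of its sketch is nonzero with probability $m/n$.

### 3.2 Distributed Sketching Estimators

**Definition 1.** Let $\omega$ be a random seed, independent of the data, that determines matrices $\mathbf R_1,\dots,\mathbf R_p\in\mathbb R^{m\times n}$. A *distributed sketching estimator of dimension $m$* is an average $\bar f=\frac1p\sum_jf_j$, where $f_j$ is any measurable function of $(D_j,\omega)$ lying in the space $\mathcal H_m$ defined by $\mathbf R_j$ and $D_j$. It has *column budget* $s$ if every $\mathbf R_j$ has at most $s$ nonzero columns in expectation.

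The sketches may be shared or private, and local computation is unrestricted. DKRR-RS belongs to this class, with column budget $m^2$.

## 4 The Proposed Algorithm

The parameters are positive integers $m,k,\ell$ with $s=mk\le n/2$ and $\ell\le n/8$. The number $\lambda=1/\ell$ acts as the regularization parameter.

### 4.1 A Sketch with One Nonzero per Column

Divide the first $s$ local indices into groups $I_1,\dots,I_m$ of size $k$, and draw independent uniform signs $\varepsilon_i$. Set $\mathbf R_{l,i}=\varepsilon_i/\sqrt k$ for $i\in I_l$, and $\mathbf R_{l,i}=0$ otherwise. Then $\mathcal H_m$ is spanned by the i.i.d. functions
$$z_l=\frac1{\sqrt k}\sum_{i\in I_l}\varepsilon_iK_{x_i},\qquad \mathbb E[z_l\otimes z_l]=\mathcal T.$$

Let $m_1=\lfloor m/4\rfloor$. Draw $\tau$ uniformly from $\{2m_1,\dots,3m_1-1\}$, with $\tau=0$ if $m_1=0$. Let $P$ be the orthogonal projection in $\mathcal H$ onto the span of $z_1,\dots,z_\tau$, and let
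$$\widehat{\mathcal T}=\frac1{m-3m_1}\sum_{l>3m_1}z_l\otimes z_l.$$

### 4.2 Distributed Kernel Regression with Unbiased Sketching (DKR-US)

From the other local samples, form $q=\lfloor n/(8\ell)\rfloor$ disjoint blocks of length $4\ell$. On each block, indexed as $(x_t,y_t)_{0\le t<4\ell}$, make one stochastic gradient pass:
$$w_0=0,\qquad w_{t+1}=w_t+\tfrac12\big(y_t-w_t(x_t)\big)K_{x_t}.\tag{2}$$

Define weights $c_0,\dots,c_{4\ell}$ by linear interpolation of
$$c_0=c_\ell=1,\qquad c_{2\ell}=0,\qquad c_{3\ell}=-\frac{3\ell+1}{2\ell},\qquad c_{4\ell}=0.$$
They satisfy $\sum_tc_t=0$, $|c_t|\le2$ and $|c_{t-1}-c_t|\le2/\ell$. Let $h$ and $v$ be the averages over the $q$ blocks of
$$h^\circ=\sum_{t<4\ell}c_t(w_{t+1}-w_t),\qquad v^\circ=-\frac12\sum_{t<4\ell}c_tw_t.\tag{3}$$

The function $h$ estimates $f_{\mathcal H}$. Because the weights sum to zero, $v$ satisfies $\mathcal T\,\mathbb Ev=\mathbb Eh$ (Lemma 1). The local estimator is
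$$f_j=Ph+(I-P)\widehat{\mathcal T}v\ \in\ \mathcal H_m.\tag{4}$$
In expectation, the second term restores exactly what the projection removes from $h$.

> **Algorithm 1: DKR-US**
>
> **Input:** $D_1,\dots,D_p$, the kernel, and $m,k,\ell$.
>
> 1. **Local processor:** draw a private sketch and $\tau$.
> 2. **Local processor:** compute $h$ and $v$ by (2) and (3).
> 3. **Local processor:** compute the $m$ coefficients of $f_j$ in (4).
> 4. **Global processor:** output $\bar f=\frac1p\sum_jf_j$.

**Complexity Analysis of DKR-US.** We count a kernel evaluation as one operation.

*Time.* The passes (2) cost $O(n\ell)$. All the inner products $\langle z_l,h\rangle$, $\langle z_l,v\rangle$ and $\langle z_l,z_{l'}\rangle$ cost $O(ns)$, and applying $P$ costs $O(m^3)$. The total per processor is $O(n\ell+ns+m^3)$.

*Space.* The kernel matrix is never stored, so $O(n+m^2)$ suffices.

*Communication.* As in DKRR-RS, a local model consists of $m$ coefficients in a local basis, and the local predictions are averaged once.

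## 5 Theoretical Analysis

### 5.1 Basic Assumptions

We use the conditions of Yin, Liu, and Meng (2022), without their restriction $\zeta\le1$.

**Assumption 1 (Moments).** There are $Q,b>0$ with $\mathbb E[|y|^i\mid x]\le\frac12i!\,b^{i-2}Q^2$ almost surely for all integers $i\ge2$.

**Assumption 2 (Regularity).** There are $\zeta\ge1/2$ and $R>0$ with $f_{\mathcal H}=\mathcal L^\zeta g_0$ and $\|g_0\|_\rho\le R$.

**Assumption 3 (Capacity).** There are $\gamma\in(0,1]$ and $c_\gamma>0$ with $\mathcal N(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.

The upper bounds use Assumption 1 only for $i=2$, and they allow the regression function to differ from $f_{\mathcal H}$. The symbols $\lesssim,\gtrsim,\asymp$ and $C,c$ involve constants that depend only on $Q,b,R,\zeta,\gamma,c_\gamma$. We write $\lambda_*=N^{-1/(2\zeta+\gamma)}$. The optimal rate is then $\lambda_*^{2\zeta}$ (Caponnetto and De Vito 2007), and $p\le p_{\max}$ means $n\ge1/\lambda_*$.

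### 5.2 Learning Rate for DKR-US in Expectation

**Theorem 1.** *Let Assumptions 1–3 hold, with $n\ge8$ and $s=mk\le n/2$. Put $\nu=m^{-1/\gamma}+1/s$ and*
$$\Phi=N^{-\frac{2\zeta}{2\zeta+\gamma}}+\Big(\frac{\nu^2}{p}\Big)^{\min(\zeta,1)}+\Big(\frac{\nu^2}{N}\Big)^{\frac{2\zeta}{2\zeta+\gamma+2}}+n^{-2\zeta}.$$
*With $\ell=\max\{1,\lfloor\Phi^{-1/(2\zeta)}/8\rfloor\}$, DKR-US satisfies*
$$\mathbb E\|\bar f-f_{\mathcal H}\|_\rho^2\lesssim\Phi.$$

**Remark 1.** Let $p\le p_{\max}$ and $s_*=\max\{\lambda_*^{-1},\lambda_*^{-\zeta}p^{-1/2}\}$. Since $\lambda_*^{-\zeta}\le\sqrt N$, we have $s_*\le n$. We can therefore choose $m\asymp s_*^\gamma=m_*$ and $s\asymp s_*$, which gives $\Phi\asymp\lambda_*^{2\zeta}$.

In particular, $m\asymp N^{\gamma/(2\zeta+\gamma)}$ rows and $s\asymp N^{1/(2\zeta+\gamma)}$ nonzeros give the optimal rate whenever
$$N^{\frac{2\zeta-2}{2\zeta+\gamma}}\le p\le p_{\max}.\tag{5}$$
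The left inequality is automatic for $\zeta\le1$. For $\zeta=3$ and $\gamma=1$, the sketch has $N^{1/7}$ rows, against $N^{3/7}$ in Lin and Cevher (2020a).

**Remark 2.** The theorem also applies far below the effective dimension. For $\zeta=1/2$, $\gamma=1$ and $p=\sqrt N$, a single row per processor gives risk $O(N^{-1/4})$.

**Remark 3.** For $\gamma=0$, the proof gives the same bound with $e^{-cm}$ in place of $m^{-1/\gamma}$. Thus $O(\log N)$ rows suffice in that case.

### 5.3 Learning Rate for DKR-US in Probability

**Theorem 2.** *In the setting of Theorem 1, let $\delta\in(0,1)$ and $J=\lceil32\log(1/\delta)\rceil\le p$. Split the processors into $J$ groups of size at least $\lfloor p/J\rfloor$, and let $\tilde f$ be the pointwise median of the group averages of the $f_j$. With probability at least $1-\delta$,*
$$\|\tilde f-f_{\mathcal H}\|_\rho^2\lesssim\Phi\log(2/\delta).$$

**Remark 4.** Only the final aggregation changes. The optimal rate therefore holds in probability at $p\asymp p_{\max}$. The communication scheme of Yin, Liu, and Meng (2022) approaches this value only as the number of rounds grows.

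### 5.4 Matching Lower Bound

Define
$$\Psi=N^{-\frac{2\zeta}{2\zeta+\gamma}}+\big(pm^{2/\gamma}\big)^{-\min(\zeta,1)}+\big(Nm^{2/\gamma}\big)^{-\frac{2\zeta}{2\zeta+\gamma+2}}.$$

**Theorem 3.** *Let $K$ be the linear kernel on the unit ball of the space of square-summable sequences. Let $p\le p_{\max}$, $1\le m\le n$ and $s\ge1$. For every distributed sketching estimator of dimension $m$ and column budget $s$, some $\rho$ satisfying Assumptions 1–3 gives*
$$\mathbb E\|\bar f-f_{\mathcal H}\|_\rho^2\gtrsim\Psi+(Ns)^{-\frac{2\zeta}{2\zeta+\gamma+1}}.$$

**Corollary 1.** *Let $n\ge8$, $p\le p_{\max}$ and $1\le m\le n$. Over kernels and distributions satisfying Assumptions 1–3, the minimax risk of distributed sketching estimators of dimension $m$ is of order $\Psi$. The rate $N^{-2\zeta/(2\zeta+\gamma)}$ is attainable if and only if $m\gtrsim m_*$.*

**Remark 5.** By Theorem 3, the optimal rate requires $s\gtrsim N^{1/(2\zeta+\gamma)}$. In the range (5), DKR-US thus has the fewest possible rows and the fewest possible nonzeros, up to constants.

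The sketch of DKRR-RS has $m^2\asymp N^{2\gamma/(2\zeta+\gamma)}$ nonzeros in expectation. This is more than necessary for $\gamma>1/2$ and too few for $\gamma<1/2$. Appendix E gives a distribution on which its squared error is at least $cm^{-4\zeta}$ with probability at least $3/4$. So for $0<\gamma<1/2$, Theorem 1 of Yin, Liu, and Meng (2022) cannot hold with constants uniform over the assumed class, even allowing logarithmic factors.

### 5.5 Comparison with Related Work

**Sketch Size and Number of Processors.** Table 1 lists conditions for the optimal rate. Logarithmic factors are omitted for earlier work.

| Method | $\zeta$ | Largest $p$ | Rows | Nonzeros | Type |
|---|---|---|---|---|---|
| Subgaussian sketch (Lin and Cevher 2020a) | $\ge\frac12$ | $1$ | $\lambda_*^{-\gamma\max(\zeta,1)}$ | dense | probability |
| DKRR-RS | $[\frac12,1]$ | $p_{\max}$ | $\lambda_*^{-\gamma}$ | $\lambda_*^{-2\gamma}$ | expectation |
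| DKRR-RS with $M\ge0$ rounds | $[\frac12,1]$ | $p_{\max}^{\frac{M+1}{M+2}}$ | $\lambda_*^{-\gamma}$ | $\lambda_*^{-2\gamma}$ | probability |
| **DKR-US**, range (5) | $\ge\frac12$ | $p_{\max}$ | $\lambda_*^{-\gamma}$ | $\lambda_*^{-1}$ | both |
| **Lower bound**, range (5) | $\ge\frac12$ | | $\lambda_*^{-\gamma}$ | $\lambda_*^{-1}$ | expectation |

*Table 1. The DKRR-RS entries are as stated by its authors; see Remark 5.*

When $2\zeta+\gamma=2$ and $p=\sqrt N$, DKR-US takes time $O(N+N^{3\gamma/2})$ and space $O(\sqrt N+N^\gamma)$ per processor. For $\gamma\ge1/2$ these are within the $O(N^{1/2+\gamma})$ and $O(N)$ reported for DKRR-RS. We do not claim a gain in running time over unsketched distributed gradient methods.

**Proof Techniques.** Several ingredients come from earlier work.

- The analysis of (2) follows the theory of averaged stochastic gradients (Dieuleveut and Bach 2016; Jain et al. 2018). Discarding early iterates to avoid saturation is studied by Mücke, Neu, and Rosasco (2019).
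- Treating a sketched subspace exactly and estimating the remainder without bias is the principle of Hutch++ (Meyer et al. 2021).
- The sketch is a balanced form of CountSketch (Charikar, Chen, and Farach-Colton 2002).
- The recursion for the expected residual in Lemma 3 adapts one used for randomly pivoted Cholesky (Chen et al. 2025; Epperly and Moreno 2023).
- Theorem 2 uses the median of means (Nemirovsky and Yudin 1983), and Lemma 4 adapts the van Trees inequality (Gill and Levit 1995).

The new steps are the pair $(h,v)$, which gives exact unbiasedness without knowledge of $\mathcal T$, the logarithm-free residual bound for a sparse sketch, and the lower-bound construction. That construction forces any sketched function that carries signal to also carry error in other directions.

## 6 Conclusions

For $p\le p_{\max}$, the minimax risk of distributed sketching is of order $\Psi$, and a sparse unbiased sketch attains it. Averaging lowers the required sketch dimension exactly when $\zeta>1$, down to $N^{\gamma/(2\zeta+\gamma)}$ and no further. These guarantees concern the new local rule (4), with parameters chosen from $\zeta$ and $\gamma$. The lower bounds do not cover data-dependent sketches or aggregation other than averaging.

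## References

Caponnetto, A.; and De Vito, E. 2007. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

Charikar, M.; Chen, K.; and Farach-Colton, M. 2002. Finding frequent items in data streams. *ICALP*.

Chen, Y.; Epperly, E. N.; Tropp, J. A.; and Webber, R. J. 2025. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78.

Chen, Y.; and Yang, Y. 2021. Accumulations of projections: A unified framework for random sketches in kernel ridge regression. *AISTATS*.

Dereziński, M.; Bartan, B.; Pilanci, M.; and Mahoney, M. W. 2020. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*.

Dieuleveut, A.; and Bach, F. 2016. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44.

Epperly, E. N.; and Moreno, E. 2023. Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*.

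Garg, S.; Tan, K.; and Dereziński, M. 2024. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343.

Gill, R. D.; and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Jain, P.; Kakade, S. M.; Kidambi, R.; Netrapalli, P.; and Sidford, A. 2018. Parallelizing stochastic gradient descent for least squares regression. *JMLR* 18.

Li, J.; Liu, Y.; and Wang, W. 2023. Optimal convergence rates for distributed Nyström approximation. *JMLR* 24.

Lian, H.; Liu, J.; and Fan, Z. 2021. Distributed learning for sketched kernel regression. *Neural Networks* 143.

Lin, J.; and Cevher, V. 2020a. Convergences of regularized algorithms and stochastic gradient methods with random projections. *JMLR* 21.

Lin, J.; and Cevher, V. 2020b. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR* 21.

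Lin, S.-B.; Wang, D.; and Zhou, D.-X. 2020. Distributed kernel ridge regression with communications. *JMLR* 21.

Meyer, R. A.; Musco, C.; Musco, C.; and Woodruff, D. P. 2021. Hutch++: Optimal stochastic trace estimation. *SOSA*.

Mourtada, J. 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.

Mücke, N.; Neu, G.; and Rosasco, L. 2019. Beating SGD saturation with tail-averaging and minibatching. *NeurIPS*.

Nemirovsky, A. S.; and Yudin, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Wang, C.; and Wang, Y. 2026. Random projections for spectral algorithms: Optimal rates in Sobolev norms. arXiv:2610.30948.

Yang, Y.; Pilanci, M.; and Wainwright, M. J. 2017. Randomized sketches for kernels: Fast and optimal nonparametric regression. *Ann. Statist.* 45.

Yin, R.; Liu, Y.; and Meng, D. 2022. Distributed randomized sketching kernel learning. *AAAI*.

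Zhang, Y.; Duchi, J.; and Wainwright, M. J. 2015. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR* 16.

## Appendix

### A The Pair $(h,v)$

By Assumption 2, $f_{\mathcal H}$ is represented in $\mathcal H$ by $\mathcal T^{\zeta-1/2}g$ with $\|g\|\le R$. Hence $\|f_{\mathcal H}\|\le R$, and every polynomial $u$ satisfies
$$\|u(\mathcal T)f_{\mathcal H}\|_\rho\le R\sup_{0\le x\le1}x^\zeta|u(x)|.\tag{6}$$
The definition of $f_{\mathcal H}$ as a projection gives $\mathbb E[yK_x]=\mathcal Tf_{\mathcal H}$.

**Lemma 1.** *Let $\lambda=1/\ell$ and $\Delta=h-\mathcal Tv$. Then:*

*(a) $\|\mathbb Eh-f_{\mathcal H}\|_\rho\lesssim\lambda^\zeta$ and $\|\mathbb Ev\|_\rho\lesssim\lambda^{\min(\zeta,1)-1}$.*

*(b) $\operatorname{Var}h\lesssim\lambda^{-\gamma}/n$ and $\operatorname{Var}v\lesssim\lambda^{-2-\gamma}/n$.*

*(c) $\mathbb E\Delta=0$ and $\mathbb E[\Delta\otimes\Delta]\preceq C\,\mathcal T/(n\lambda^2)$.*

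*Proof.* Consider one block and put $F=I-\mathcal T/2$. Write (2) as
$$w_{t+1}-w_t=\tfrac12\mathcal T(f_{\mathcal H}-w_t)+\tfrac12\xi_t,\tag{7}$$
where the $\xi_t$ are martingale differences. Then
$$\mathbb Ew_t=(I-F^t)f_{\mathcal H},\qquad w_t-\mathbb Ew_t=\tfrac12\sum_{i<t}F^{t-1-i}\xi_i.$$

Let $\sigma_0=Q+R$. We show by induction that
$$\operatorname{Cov}(w_t)\preceq\sigma_0^2I,\qquad\mathbb E[\xi_t\otimes\xi_t]\preceq2\sigma_0^2\mathcal T.\tag{8}$$
The first bound holds at $t=0$. Suppose it holds at $t$. Since $w_t$ is independent of $(x_t,y_t)$ and $\|\mathbb Ew_t\|\le R$, we have $\mathbb E[(y_t-w_t(x_t))^2\mid x_t]\le2\sigma_0^2$. This gives the second bound at $t$. It follows that
$$\operatorname{Cov}(w_{t+1})\preceq\sigma_0^2(F^2+\mathcal T/2)\preceq\sigma_0^2I.$$

We will also use
$$\sum_{i<4\ell}(1-x/2)^i\le\min\{4\ell,2/x\}\le\frac6{x+\lambda},\qquad0\le x\le1.\tag{9}$$

(a) Summation by parts gives $h^\circ=\sum_{t=1}^{4\ell}a_tw_t$ with $a_t=c_{t-1}-c_t$. These weights sum to one, vanish for $t\le\ell$, and satisfy $\sum_t|a_t|\le8$. Hence $f_{\mathcal H}-\mathbb Eh=\sum_ta_tF^tf_{\mathcal H}$. By (6), its $\rho$-norm is at most $8R\sup_xx^\zeta e^{-\ell x/2}\lesssim\lambda^\zeta$.

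Since $\sum_tc_t=0$, we have $\mathbb Ev=\frac12\sum_tc_tF^tf_{\mathcal H}$. By (6) and (9),
$$\|\mathbb Ev\|_\rho\le6R\sup_{0\le x\le 1}\frac{x^\zeta}{x+\lambda}\le6R\lambda^{\min(\zeta,1)-1}.$$

(b) For any weights with $|a_t|\le2\lambda$, we can write
$$\sum_{t\le4\ell}a_t(w_t-\mathbb Ew_t)=\sum_{i<4\ell}u_i(\mathcal T)\xi_i,$$
where $|u_i(x)|\le6\lambda/(x+\lambda)$ by (9). By orthogonality of martingale differences and (8), the expected squared $\rho$-norm of this sum is at most
$$4\ell\cdot2\sigma_0^2\cdot36\lambda^2\operatorname{tr}\big(\mathcal T^2(\mathcal T+\lambda)^{-2}\big)\lesssim\lambda^{1-\gamma}.$$
This applies to $h^\circ$ and to $\lambda v^\circ$. Averaging $q\ge n\lambda/16$ independent blocks proves (b).

(c) Multiply (7) by $c_t$ and sum over $t$. The term $\mathcal Tf_{\mathcal H}$ cancels, leaving
$$h^\circ-\mathcal Tv^\circ=\tfrac12\sum_{t<4\ell}c_t\xi_t.$$
This has mean zero and covariance at most $8\ell\sigma_0^2\mathcal T$. Averaging the blocks proves (c). ∎

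### B The Residual of the Sparse Sketch

**Lemma 2.** *Let $z$ be distributed as $z_1$, and let $A,A'$ be bounded positive operators. Then*
$$\mathbb E\big[\langle z,Az\rangle\langle z,A'z\rangle\big]\le\operatorname{tr}(A\mathcal T)\big(3\operatorname{tr}(A'\mathcal T)+\|A'\|/k\big).\tag{10}$$
*If $B$ is an orthogonal projection and $A=BAB$, then, with $0/0=0$,*
$$\mathbb E\frac{\langle z,Az\rangle}{\|Bz\|^2}\ge\frac{\operatorname{tr}(A\mathcal T)}{3\operatorname{tr}(B\mathcal T)+1/k}.\tag{11}$$

*Proof.* Averaging over the signs shows that the left side of (10) equals
$$\tfrac1k\mathbb E\big[\langle K_x,AK_x\rangle\langle K_x,A'K_x\rangle\big]+\big(1-\tfrac1k\big)\big[\operatorname{tr}(A\mathcal T)\operatorname{tr}(A'\mathcal T)+2\operatorname{tr}(A\mathcal TA'\mathcal T)\big].$$
Now use $\langle K_x,A'K_x\rangle\le\|A'\|$ and $\operatorname{tr}(A\mathcal TA'\mathcal T)\le\operatorname{tr}(A\mathcal T)\operatorname{tr}(A'\mathcal T)$.

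For (11), the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(A\mathcal T)^2\le\mathbb E\frac{\langle z,Az\rangle}{\|Bz\|^2}\cdot\mathbb E\big[\langle z,Az\rangle\|Bz\|^2\big].$$
Apply (10) with $A'=B$. ∎

**Lemma 3.** *With $B=I-P$ and $\nu=m^{-1/\gamma}+1/s$,*
$$\mathbb E[B\mathcal TB]\preceq C\nu^2(\mathcal T+\nu)^{-1}.$$

*Proof.* Since $\nu\le2$, we always have
$$B\mathcal TB\preceq I\preceq3(\mathcal T+\nu)^{-1}.\tag{12}$$
This settles the case $m<4$, where $\nu\gtrsim1$. Assume $m\ge4$, so that $m_1\asymp m$.

Let $B_l$ be the projection onto the orthogonal complement of $z_1,\dots,z_l$. Let $\mathbb E_l$ denote expectation given these vectors, and put $\chi_l=\operatorname{tr}(B_l\mathcal T)$. Then
$$B_{l+1}=B_l-\frac{B_lz_{l+1}\otimes B_lz_{l+1}}{\|B_lz_{l+1}\|^2},\tag{13}$$
so $\chi_l$ is nonincreasing, and $\chi_0\le1$.

*Step 1: $\chi_{m_1}\le Cm\nu$ with probability at least $1-e^{-m_1/128}$.*

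For $\gamma=1$ this is immediate from $m\nu\ge1$. Let $\gamma<1$. Condition on $z_1,\dots,z_l$ and suppose that $\chi_l\ge1/k$. Set
$$u=\big(\chi_l/(4c_\gamma)\big)^{1/(1-\gamma)},$$
and let $\Pi$ be the spectral projection of $B_l\mathcal TB_l$ for the eigenvalues above $u$.

The ordered eigenvalues of $B_l\mathcal TB_l$ are at most the eigenvalues $\sigma_i$ of $\mathcal T$. Those not exceeding $u$ therefore sum to at most
$$\sum_i\min(\sigma_i,u)\le2u\,\mathcal N(u)\le\chi_l/2.$$
Since $\Pi=B_l\Pi B_l$, it follows that $\operatorname{tr}(\Pi\mathcal T)\ge\chi_l/2$.

By (13), $\chi_l-\chi_{l+1}\ge uX$, where
$$X=\frac{\langle z_{l+1},\Pi z_{l+1}\rangle}{\|B_lz_{l+1}\|^2}\in[0,1].$$
Inequality (11) gives $\mathbb E_lX\ge1/8$. Hence $X\ge1/16$ with conditional probability at least $1/16$.

Call step $l$ *successful* if $\chi_l<1/k$ or $X\ge1/16$. The number of successes among the first $m_1$ steps stochastically dominates a binomial variable with parameters $m_1$ and $1/16$. By Chernoff's bound, it is at least $m_1/32$ except with probability $e^{-m_1/128}$.

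Work on that event. If $\chi_{m_1}<1/k$ we are done, because $1/k\le m\nu$. Otherwise each success gives
$$\chi_{l+1}\le\chi_l-c\chi_l^{1+a},\qquad a=\frac{\gamma}{1-\gamma}.$$
By convexity of $x\mapsto x^{-a}$, each success increases $\chi_l^{-a}$ by at least $ac$. Thus $\chi_{m_1}\lesssim m^{-1/a}=m\cdot m^{-1/\gamma}\le m\nu$.

(For $\gamma=0$, each success multiplies $\chi_l$ by at most $1-c$. The same conclusion then holds with $e^{-c'm}$ in place of $m^{-1/\gamma}$, for a small constant $c'>0$. The remaining arguments are unchanged, which gives Remark 3.)

*Step 2: the operator bound.*

Condition on $z_1,\dots,z_{m_1}$ in the event of Step 1. For every $l\ge m_1$ we have $3\chi_l+1/k\le\Lambda$, where $\Lambda=C_1m\nu$ and $C_1\ge1$ is a constant. Apply (11) with $A=B_lf\otimes B_lf$ for an arbitrary $f\in\mathcal H$. Together with (13), this gives
$$\mathbb E_lB_{l+1}\preceq B_l-B_l\mathcal TB_l/\Lambda.\tag{14}$$
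Put $M_l=\mathbb E_{m_1}B_l$. Since $\mathbb E_{m_1}[B_l\mathcal TB_l]\succeq M_l\mathcal TM_l$, we obtain
$$M_{l+1}\preceq M_l-M_l\mathcal TM_l/\Lambda.$$

Suppose that $Y\succeq I$ is bounded and $0\preceq M\preceq Y^{-1}$. Then $MYM\preceq M$. The variational formula for an inverse, tested at $Mf$, yields
$$\langle f,(Y+\mathcal T/\Lambda)^{-1}f\rangle\ge2\langle f,Mf\rangle-\langle Mf,(Y+\mathcal T/\Lambda)Mf\rangle\ge\langle f,(M-M\mathcal TM/\Lambda)f\rangle.$$
Starting from $M_{m_1}\preceq I$, induction gives $M_{2m_1}\preceq(I+m_1\mathcal T/\Lambda)^{-1}$.

Now take expectations in (14) and sum over $2m_1\le l<3m_1$. As $\tau$ is uniform on this range and independent of the $z_l$,
$$\mathbb E_{m_1}[B_\tau\mathcal TB_\tau]\preceq\frac\Lambda{m_1}M_{2m_1}\preceq\Big(\frac\Lambda{m_1}\Big)^2\Big(\mathcal T+\frac\Lambda{m_1}\Big)^{-1}\preceq C\nu^2(\mathcal T+\nu)^{-1}.$$
The last step uses $\nu\le\Lambda/m_1\lesssim\nu$. The exceptional event has probability at most $e^{-m_1/128}\lesssim\nu^2$, and there we use (12). ∎

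### C Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $n^{-2\zeta}\le\Phi\lesssim1$, we have $\ell\le n/8$ and $\lambda^{2\zeta}\asymp\Phi$. With $B=I-P$, equation (4) becomes
$$f_j=h+B(\widehat{\mathcal T}-\mathcal T)v-B\Delta.$$
The objects $B$, $\widehat{\mathcal T}$ and $(h,v)$ are independent, because they use disjoint samples and independent auxiliary randomness. The last two terms therefore have mean zero, and $\mathbb Ef_j=\mathbb Eh$.

By Lemma 3, every random $f\in\mathcal H$ independent of $B$ satisfies
$$\mathbb E\|Bf\|_\rho^2\lesssim\nu^2\,\mathbb E\langle f,(\mathcal T+\nu)^{-1}f\rangle.$$
Given $v$, the vector $(\widehat{\mathcal T}-\mathcal T)v$ is an average of at least $m/4$ independent centered copies of $\langle z,v\rangle z$. Apply (10) with $A=v\otimes v$ and $A'=(\mathcal T+\nu)^{-1}$. Since $\mathcal N(\nu)\le c_\gamma m$ and $1/(k\nu)\le m$,
$$\mathbb E\|B(\widehat{\mathcal T}-\mathcal T)v\|_\rho^2\lesssim\frac{\nu^2}m\Big(3\mathcal N(\nu)+\frac1{k\nu}\Big)\mathbb E\|v\|_\rho^2\lesssim\nu^2\,\mathbb E\|v\|_\rho^2.$$
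By Lemma 1(c),
$$\mathbb E\|B\Delta\|_\rho^2\lesssim\frac{\nu^2\mathcal N(\nu)}{n\lambda^2}\lesssim\frac{\lambda^{-\gamma}}n\Big(\frac\nu\lambda\Big)^{2-\gamma}\le\frac{\lambda^{-\gamma}}n\Big(1+\frac{\nu^2}{\lambda^2}\Big).$$
The $f_j$ are i.i.d., so Lemma 1(a) and (b) now give
$$\begin{aligned}\mathbb E\|\bar f-f_{\mathcal H}\|_\rho^2&=\|\mathbb Eh-f_{\mathcal H}\|_\rho^2+\frac{\operatorname{Var}f_1}p\\&\lesssim\lambda^{2\zeta}+\frac{\lambda^{-\gamma}}N+\frac{\nu^2\lambda^{-2-\gamma}}N+\frac{\nu^2\lambda^{2\min(\zeta,1)-2}}p.\end{aligned}\tag{15}$$
Finally, $\lambda^{2\zeta}\gtrsim\Phi$ implies
$$\frac1N\lesssim\lambda^{2\zeta+\gamma},\qquad\frac{\nu^2}N\lesssim\lambda^{2\zeta+\gamma+2},\qquad\frac{\nu^2}p\lesssim\lambda^{2\max(\zeta,1)}.$$
Every term of (15) is therefore $\lesssim\lambda^{2\zeta}\lesssim\Phi$. ∎

*Proof of Theorem 2.* Each group has at least $p/(2J)$ members. By (15), the error $E_i$ of the $i$-th group average satisfies $\mathbb E\|E_i\|_\rho^2\le CJ\Phi$. Call the group *good* if $\|E_i\|_\rho^2\le8CJ\Phi$.

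The groups are independent, and each is good with probability at least $7/8$. By Hoeffding's inequality, at least $3J/4$ of them are good except with probability $e^{-J/32}\le\delta$.

At every $x$, at least $J/2$ groups satisfy $|E_i(x)|\ge|\tilde f(x)-f_{\mathcal H}(x)|$. On the event above, at least $J/4$ of these are good. Hence
$$|\tilde f(x)-f_{\mathcal H}(x)|^2\le\frac4J\sum_{i\text{ good}}E_i(x)^2.$$
Integrating gives $\|\tilde f-f_{\mathcal H}\|_\rho^2\le32CJ\Phi$. ∎

### D Proofs of Theorem 3 and Corollary 1

It suffices to obtain each term of the lower bound separately. We condition on the seed $\omega$, so the sketches are fixed and the $f_j$ are independent. The distributions and priors below do not depend on $\omega$, so the bounds can then be averaged over it.

Fix $\kappa\in(0,1/6]$ with $2\kappa^\gamma\le c_\gamma$. Put $\sigma=\min(b,Q/5)$ and $r=\min(R,\sigma)$.

In each design below, $\mathcal L$ has orthonormal eigenfunctions $\phi_1,\dots,\phi_d$ with a common eigenvalue $\mu\le\kappa$, where $1\le d\le(\kappa/\mu)^\gamma$. Such a block has trace $d\mu\le\kappa$. It contributes at most $d(\mu/\lambda)^\gamma\le\kappa^\gamma\lambda^{-\gamma}$ to $\mathcal N(\lambda)$. We use at most two blocks of this kind, so Assumption 3 holds.

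The responses are
$$y=f_\theta(x)+\eta,\qquad f_\theta=\sum_{a\le d}\theta_a\phi_a,\qquad\|\theta\|\le r\mu^\zeta,$$
with independent noise $\eta\sim N(0,\sigma^2)$. Assumption 2 holds, and $|f_\theta|\le\|\theta\|/\sqrt\mu\le\sigma$. Thus
$$\mathbb E[|y|^i\mid x]\le\sigma^ii!\,\mathbb Ee^{1+|\eta|/\sigma}\le9\sigma^ii!,$$
which gives Assumption 1.

Let $A_j=(\langle f_j,\phi_a\rangle_\rho)_{a\le d}$ and $\bar A=\frac1p\sum_jA_j$. The score of processor $j$ is
$$S_j=\sigma^{-2}\sum_{i\in D_j}\eta_i\big(\phi_a(x_i)\big)_{a\le d}.$$

We may assume the risk is finite. By independence, each $f_j$ is then square integrable. If $W_1,\dots,W_p$ are centered random elements of $L^2_{\rho_X}$ with $\sum_j\mathbb E\|W_j\|_\rho^2\le\Gamma$, the Cauchy–Schwarz inequality gives
$$\Big|\frac1p\sum_j\mathbb E\langle f_j,W_j\rangle_\rho\Big|\le\Big(\frac{\Gamma}{p^2}\sum_j\operatorname{Var}f_j\Big)^{1/2}=\big(\Gamma\operatorname{Var}\bar f\big)^{1/2}.\tag{16}$$

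**Lemma 4.** *Suppose that, for every $\theta$, there are such $W_j$ with $\langle A_j,S_j\rangle=\langle f_j,W_j\rangle_\rho$, and that $\Gamma$ does not depend on $\theta$. Then, for a prior depending only on $d,\mu,r,\zeta$, the Bayes risk satisfies*
$$\mathcal R\gtrsim\min\{\mu^{2\zeta},d^2/\Gamma\}.$$

*Proof.* Let $u=r\mu^\zeta/\sqrt d$. Give the coordinates of $\theta$ independent densities $u^{-1}\cos^2(\pi t/(2u))$ on $[-u,u]$. Their joint density $\psi$ satisfies
$$\mathbb E\|\nabla\log\psi\|^2=\pi^2d/u^2\lesssim d^2\mu^{-2\zeta}.$$
Assume $\mathcal R<\infty$. Integrating by parts in $\theta$ with the data fixed gives
$$d=\mathbb E\Big\langle\bar A-\theta,\ \nabla\log\psi(\theta)+\sum_jS_j\Big\rangle.$$
Both factors are square integrable, which justifies the use of Fubini's theorem.

Given $\theta$, the scores are centered and the processors are independent. Hence
$$\mathbb E_\theta\Big\langle\bar A-\theta,\sum_jS_j\Big\rangle=\frac1p\sum_j\mathbb E_\theta\langle A_j,S_j\rangle.$$
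By (16) and the Cauchy–Schwarz inequality, $d\le\sqrt{\mathcal R}\,\big(Cd\mu^{-\zeta}+\sqrt\Gamma\big)$. ∎

**The design for $\Psi$.** Let $\nu_0=\kappa(12m)^{-1/\gamma}$. Take
$$x=(\sqrt\mu\,\xi,\ \sqrt{\nu_0}\,\xi'),\qquad \xi\in\mathbb R^d,\quad \xi'\in\mathbb R^{12m},$$
where all coordinates of $\xi$ and $\xi'$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Then $\|x\|^2\le6\kappa\le1$. The coordinates of $\xi$ are the $\phi_a$. Those of $\xi'$ form a second orthonormal block, with eigenvalue $\nu_0$.

Fix a processor. Enlarging the row space if necessary, we may assume that $\mathbf R$ has $m$ orthonormal rows. Let $\Xi\in\mathbb R^{n\times d}$ and $\Xi'\in\mathbb R^{n\times12m}$ hold the local values of $\xi$ and $\xi'$, and put $U=\mathbf R\Xi'$.

We use the following case of Theorem 4 of Mourtada (2022).

> Let $X\in\mathbb R^m$ satisfy $\mathbb EXX^T=I$ and $\mathbb P(|\langle a,X\rangle|\le t)\le2t$ for all unit vectors $a$ and all $t>0$. For $M\ge6m$ independent copies, $\widehat\Sigma=\frac1M\sum_iX_iX_i^T$ satisfies $\mathbb P(\lambda_{\min}(\widehat\Sigma)\le t)\le(C_0t)^{M/6}$ for all $t\in(0,1)$, where $C_0$ is an absolute constant.

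The columns of $U$ are i.i.d. and isotropic. Their one-dimensional marginals are log-concave with unit variance, so their densities are at most one. Taking $M=12m$ and integrating the tail bound gives
$$\mathbb E\,\lambda_{\min}(UU^T)^{-1}\lesssim1/m.\tag{17}$$

Let $\beta$ be the coefficient vector of $f_j$. The coordinates of $f_j$ in the two blocks are $A_j=\mu\Xi^T\mathbf R^T\beta$ and $V=\nu_0U^T\beta$. Thus $\beta=\nu_0^{-1}(UU^T)^{-1}UV$. For every $S\in\mathbb R^d$, it follows that
$$\langle A_j,S\rangle=\langle f_j,W(S)\rangle_\rho,$$
where $W(S)$ is the function in the second block with coordinates
$$\frac\mu{\nu_0}U^T(UU^T)^{-1}\mathbf R\Xi S.$$
If $(\Xi,S)$ is independent of $\Xi'$, then (17) gives
$$\mathbb E\|W(S)\|_\rho^2\lesssim\frac{\mu^2}{m\nu_0^2}\,\mathbb E\|\mathbf R\Xi S\|^2.\tag{18}$$

**First term.** Take $\mu=\kappa\lambda_*$, $d=\lfloor(\kappa/\mu)^\gamma\rfloor$ and $W_j=\sum_aS_{j,a}\phi_a$. Then $\Gamma=Nd/\sigma^2$, and Lemma 4 gives $\mathcal R\gtrsim\lambda_*^{2\zeta}$.

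**Second term.** Take $d=1$, $\theta=r\mu^\zeta$ and $W_j=W(1)$, so that $A_j=\langle f_j,W_j\rangle_\rho$. Each $W_j$ is centered, because $\Xi$ is centered and independent of $U$. Since $\mathbb E\|\mathbf R\Xi\|^2=m$, inequality (18) gives $\Gamma\lesssim p\mu^2/\nu_0^2$.

By (16), the risk $\mathcal R$ at this single distribution satisfies
$$r\mu^\zeta\le|\mathbb E\bar A-\theta|+|\mathbb E\bar A|\le\sqrt{\mathcal R}\,\big(1+C\sqrt p\,\mu/\nu_0\big).$$
Choose $\mu=\nu_0/\sqrt p$ if $\zeta\le1$, and $\mu=\kappa$ if $\zeta>1$. In both cases $\mathcal R\gtrsim(\nu_0^2/p)^{\min(\zeta,1)}$.

**Third term.** Take $\mu=\kappa(\nu_0^2/N)^{1/(2\zeta+\gamma+2)}$ and $d=\lfloor(\kappa/\mu)^\gamma\rfloor$. If $\mu\le\kappa\lambda_*$, the first term already gives the claim. Otherwise $d\le1/\lambda_*\le n$.

Use $W_j=W(S_j)$. It is centered, because $S_j=\sigma^{-2}\Xi^T\boldsymbol\eta$ for the local noise vector $\boldsymbol\eta$. By sign symmetry of the rows of $\Xi$,
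$$\mathbb E(\Xi\Xi^T)^2=\big(\mathbb E\|\xi\|^4+(n-1)d\big)I\preceq(3d^2+nd)I\preceq4nd\,I.$$
Hence $\mathbb E\|\mathbf R\Xi S_j\|^2\le4mnd/\sigma^2$, and (18) gives $\Gamma\lesssim Nd\mu^2/\nu_0^2$. Lemma 4 yields
$$\mathcal R\gtrsim\min\{\mu^{2\zeta},\nu_0^2\mu^{-2-\gamma}/N\}\asymp\big(Nm^{2/\gamma}\big)^{-\frac{2\zeta}{2\zeta+\gamma+2}}.$$

**The sparsity term.** Take $\mu=\kappa(Ns)^{-1/(2\zeta+\gamma+1)}$ and $d=\lfloor(\kappa/\mu)^\gamma\rfloor$. As before, we may assume $\mu>\kappa\lambda_*$, so $n\mu\ge\kappa$.

We use a different design. Let $x$ equal each basis vector $e_1,\dots,e_d$ with probability $\mu$, and let $x=0$ otherwise. Then $\phi_a(x)=x_a/\sqrt\mu$.

Let $s_j$ be the number of nonzero columns of the original matrix $\mathbf R_j$. By Markov's inequality, $\sum_js_j\le2ps$ for a set of seeds of probability at least $1/2$. Fix such a seed.

Let $\mathcal E_{j,a}$ be the event that some nonzero column of $\mathbf R_j$ corresponds to an input equal to $e_a$. Outside this event, $A_{j,a}=0$. We may therefore take
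$$W_j=\sum_aS_{j,a}\mathbf 1_{\mathcal E_{j,a}}\phi_a,$$
which is centered because the noise is independent of the inputs. If $n_{j,a}$ counts the local inputs equal to $e_a$, a union bound over the nonzero columns gives
$$\mathbb E\big[S_{j,a}^2\mathbf 1_{\mathcal E_{j,a}}\big]=\frac{\mathbb E[n_{j,a}\mathbf 1_{\mathcal E_{j,a}}]}{\sigma^2\mu}\le\frac{s_j(1+n\mu)}{\sigma^2}\lesssim s_jn\mu.$$
Thus $\Gamma\lesssim Nds\mu$, and Lemma 4 gives
$$\mathcal R\gtrsim\min\{\mu^{2\zeta},\mu^{-1-\gamma}/(Ns)\}\asymp(Ns)^{-\frac{2\zeta}{2\zeta+\gamma+1}}.$$
This proves Theorem 3. ∎

*Proof of Corollary 1.* The lower bound is Theorem 3 with $s=n$.

For the upper bound, run DKR-US with $m'=\min(m,\lfloor n/2\rfloor)$ rows and $k=\lfloor n/(2m')\rfloor$. Then $\nu\lesssim m^{-1/\gamma}+1/n$, so
$$\Phi\lesssim\Psi+n^{-2\zeta}+(pn^2)^{-\min(\zeta,1)}+(Nn^2)^{-\frac{2\zeta}{2\zeta+\gamma+2}}.$$
Since $1/n\le\lambda_*$ and $pn^2\ge N$, each of the last three terms is at most $\lambda_*^{2\zeta}$. Comparing the second and third terms of $\Psi$ with the first gives the threshold (1). ∎

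### E The Example in Remark 5

Keep $\kappa$ and $r$ from Appendix D, and put $\mu=\kappa/(16m^2)$. Let $x=e_1$ with probability $\mu$, and let $x=\sqrt\kappa\,e_2$ otherwise. Set $y=y_0x_1$ with $y_0=r\mu^{\zeta-1/2}$. Assumptions 1–3 hold for the linear kernel.

A local DKRR-RS solution vanishes at $e_1$ unless a nonzero column of its sketch corresponds to an input equal to $e_1$. This happens with probability at most $m^2\mu\le1/16$. When it does, comparing the local objective with its value at $f=0$ shows that $0\le f_j(e_1)\le2y_0$.

Hence $\bar f(e_1)\ge0$ and $\mathbb E\bar f(e_1)\le y_0/8$. By Markov's inequality, $\bar f(e_1)\le y_0/2$ with probability at least $3/4$. On that event,
$$\|\bar f-f_{\mathcal H}\|_\rho^2\ge\mu y_0^2/4\gtrsim m^{-4\zeta},$$
whatever the values of $p$ and $\lambda$. For $m\asymp N^{\gamma/(2\zeta+\gamma)}$ and $\gamma<1/2$, this exceeds the optimal rate by a power of $N$. ∎
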